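# Active Learning by Finding a Monochromatic Line: Randomization Saves Θ(m/log m) of the m Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Freivalds and Zeugmann defined classes of recursive functions from two-colored projective planes of order $q$, which have $m=q^2+q+1$ points. All their deterministic and probabilistic learners succeed by querying every point of a monochromatic line. We determine how far this method can be improved. In every projective plane, and for every fixed success probability $0<p<1$, the optimal worst-case number of adaptive queries is $m-\Theta(m/\log m)$. With $(1-\beta)m$ queries the success probability is $O(q^{-c\beta})$, where $c>0$ is an absolute constant. For the original classes these bounds concern the learners that choose their queries by colors alone and certify a line. For a variant of the classes, which is nondeterministically learnable with $q+2$ queries, the bound $m-\Theta(m/\log m)$ holds for arbitrary probabilistic learners.

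## 1. Introduction

Inductive inference, which goes back to Gold [7], asks when a program for a recursive function can be obtained from finitely many of its values. In active learning (cf. Angluin [4]) the learner selects these values. A *query inference machine* (abbr. QIM) asks for values $f(x)$ of the target function $f$ and then outputs one number.

We fix a Gödel numbering $\varphi$ (cf. Rogers [16]) and write $\mathcal R$ for the set of recursive functions. An output $t$ is *correct* if $\varphi_t=f$. A probabilistic QIM *learns a class with probability $p$* if, on every function in the class, it gives a correct output with probability at least $p$ and never gives an incorrect one. A nondeterministic QIM must give a correct output on some path and an incorrect one on none. The cost of a QIM is its worst-case number of queries.

Freivalds and Zeugmann [6] compared these machines with one another and with ultrametric ones. They used a class $\mathcal U_m$ whose functions color the $m=q^2+q+1$ points of a projective plane so that some line is monochromatic. A nondeterministic QIM guesses this line and checks it with $q+1$ queries. Their deterministic QIM finds the line with $m$ queries. Their probabilistic QIMs find it with probability $1/m$ using $q+1$ queries, and with probability $q^2/m$ using $m-1$ queries. They conjectured that $m$ is optimal for deterministic QIMs, and left open the number of queries needed for a probability above $1/2$.

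We answer these questions for the task that their QIMs perform, namely querying all points of a monochromatic line. In the plane over a finite field, the deterministic bound $m$ follows from a classical theorem on evasiveness (Theorem 1). Our main result is that, in every projective plane and for every fixed probability $0<p<1$, the optimal number of queries is
$$m-\Theta(m/\log m)$$
(Theorems 2 and 3). Thus a certificate of about $\sqrt m$ points cannot be found without reading almost the whole plane, and the part that can be left unread is determined up to a constant factor.

The requirement to certify a line matters. In $\mathcal U_m$ the mere color of the line discloses a program, and the color is much cheaper to find (cf. the comment after Lemma 2). So our lower bounds do not hold for unrestricted QIMs on $\mathcal U_m$. Theorem 4 gives a variant of the class for which no restriction on the QIM is needed.

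The closest other work concerns *quorum systems*, of which projective planes are a standard example (cf. Maekawa [13]). Peleg and Wool [15] studied the deterministic number of probes needed to find a live quorum. Hassin and Peleg [8] studied average and randomized probing for majority, wall, tree, and hierarchical systems. Naor and Wieder [14] proved lower bounds for nonadaptive probing. We know of no earlier randomized lower bound of the form $(1-o(1))m$ for projective planes. Corollary 2 states our result for this probing problem.

## 2. Projective Planes and Line Finders

We fix any projective plane of order $q$, with points $0,\dots,m-1$, and put $k=q+1$. There are $m$ lines. Each line has $k$ points, each point is on $k$ lines, and two distinct lines share exactly one point. The plane over the field with $q$ elements is denoted by $PG(2,q)$. All asymptotic statements refer to $q\to\infty$ and are uniform in the plane. We use the Chernoff–Hoeffding bounds, which also hold for sampling without replacement (cf. [9]).

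A *coloring* makes each point RED or BLUE. Since any two lines meet, a RED line and a BLUE line cannot both occur.

**Definition 1.** *A* deterministic line finder *is a decision tree that queries colors of points. It* succeeds *on a coloring if the queried points include all points of a monochromatic line. A* probabilistic line finder *is a probability distribution on deterministic ones. Its* success probability *is the minimum probability of success over all colorings that have a monochromatic line.*

Suppose that each of $f(0),\dots,f(m-1)$ has the form $2^s$ or $3^s$ with $s\ge1$. Then $f$ *colors the plane*, where powers of 2 are RED and powers of 3 are BLUE. The class $\mathcal U_m$ of [6] consists of all such $f\in\mathcal R$ for which points of equal color have equal values, some line is monochromatic, and the exponent on this line is a program for $f$.

We call a QIM for $\mathcal U_m$ *line-certifying* if it satisfies two conditions. It queries only points of the plane, chosen on the basis of its coin tosses and the colors seen so far. It produces an output only after querying a whole monochromatic line. All deterministic and probabilistic QIMs constructed in [6] are line-certifying.

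By the fixed point theorem, every coloring with a monochromatic line comes from a function in $\mathcal U_m$. So a line-certifying QIM yields a line finder with the same cost and success probability. Conversely, a line finder with rational probabilities yields such a QIM.

We need two standard facts. The first is the usual variance computation in a projective plane.

**Lemma 1.** *Given $N$ lines, let $d(x)$ be the number of them through the point $x$. Then $\sum_x (d(x)-Nk/m)^2\le qN$.*

*Proof.* We have $\sum_x d(x)=Nk$ and $\sum_x d(x)^2=N(N-1)+Nk=N^2+qN$. Hence the sum equals $N^2+qN-N^2k^2/m$, and $k^2\ge m$. ∎

The second is an instance of the frequent-variable argument (cf. Fredman and Khachiyan [5]).

**Lemma 2.** *If a monochromatic line exists, its color can be determined deterministically with at most $4k\ln m+1$ queries.*

*Proof.* Let $\mathcal L$ be the family of lines having no point known to be BLUE, and $\mathcal L'$ the family of lines having no point known to be RED. While both are nonempty, let $a(x)$ and $a'(x)$ be the fractions of their lines that contain $x$.

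A line of $\mathcal L$ and a line of $\mathcal L'$ share an unqueried point. Summing over the unqueried points, we get $\sum a(x)a'(x)\ge1$ and $\sum(a(x)+a'(x))\le2k$. So some unqueried $x$ has $\min\{a(x),a'(x)\}\ge 1/(2k)$. Querying it multiplies $|\mathcal L||\mathcal L'|$ by at most $1-1/(2k)$. This product is initially $m^2$. Hence one family becomes empty within the stated number of queries, which excludes one color. ∎

**Comment.** The color determined in Lemma 2 has been seen at some queried point. For $f\in\mathcal U_m$ the exponent at that point is a correct program. So, read as a statement about unrestricted QIMs, the conjecture of [6] fails for large $q$. As we show next, the expensive part is to find the line itself.

## 3. Results

The deterministic case follows from known theorems.

**Theorem 1.** *In $PG(2,q)$, every deterministic line finder that succeeds whenever a monochromatic line exists needs $m$ queries.*

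*Proof.* Such a finder decides whether there is a RED line, since there is one if and only if the finder exhibits one. This property is a nonconstant monotone Boolean function of the $m$ colors. By Singer's theorem [17], $PG(2,q)$ has a collineation that permutes all points in a single cycle. A nonconstant monotone function of $m$ variables that is invariant under such a cycle has decision tree depth $m$ (cf. [12, Lemma 4.4], an application of the method of Kahn, Saks, and Sturtevant [10]). ∎

In the remaining proofs $q$ is assumed to be sufficiently large. A point is *fresh* if it has not yet been queried, and a line is *live* if none of its queried points is BLUE.

**Theorem 2.** *There is a constant $c_0>0$ such that every projective plane of sufficiently large order $q$ has a probabilistic line finder with at most $m-c_0m/\ln q$ queries and success probability $1-o(1)$.*

*Proof.* We describe a procedure that, on every coloring, either queries a whole RED line or establishes that there is none. We show that with probability $1-o(1)$ it leaves $\Omega(m/\ln q)$ points fresh. The theorem follows by first applying Lemma 2, renaming the colors if necessary, running the procedure from scratch, and stopping when the budget is used up.

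Let $K=400$, $w=\lceil m/(100\ln q)\rceil$, and $\gamma=1/(20K)$. Let $N$ denote the current number of live lines, and $d(x)$ the number of them through $x$. Call $x$ *irregular* if $d(x)<N/(4q)$ or $d(x)>4N/q$.

*Stage 1.* Order all points uniformly at random. Repeatedly apply the first applicable rule.

(1) If $N\le Kq$, query all fresh points that at this moment have $d(x)>10K$, and end the stage.

(2) If there is a fresh irregular point, query the one with the least number.

(3) If fewer than $m-w$ points have been drawn, *draw* the next point of the random order, and query it if it is fresh.

(4) End the stage.

*Stage 2.* If no line is live, stop. Otherwise choose $\lceil\sqrt q\rceil$ live lines independently and uniformly, and query their points. Stop if one of these lines is RED.

*Stage 3.* Mark each fresh point independently with probability $\gamma$. Query all unmarked fresh points. Then query all marked points on lines that are still live.

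After Stage 3 every live line has been completely queried, so the procedure is always correct. To count its queries we fix a coloring.

*Claim 1. With probability $1-o(1)$, at least $w/4$ points are fresh after Stage 1.*

Queries to RED points do not change the family of live lines. While $N>Kq$, the next BLUE point to be queried is the least fresh irregular BLUE point if there is one, and otherwise the first fresh BLUE point in the random order. Thus the relative order of the BLUE points determines a decreasing chain of families. The chain ends when $N\le Kq$ or no BLUE point is left. Rules (2) and (3) follow an initial part of this chain.

Let $I$ consist of the points that are irregular for some family of the chain with $N>Kq$. If the last family has $N\le Kq$, add to $I$ the points with $d(x)>10K$ in that family. All points queried under Rules (1) and (2) belong to $I$.

For $i\ge0$, consider the families with $2^iKq<N\le2^{i+1}Kq$, if there are any. Let the largest have size $N^+$ and the smallest have size $N^-$. A point that is irregular for one of them has degree above $2N^+/q$ in the largest or degree below $N^-/(2q)$ in the smallest. Since $3/(4q)\le k/m\le1/q$, Lemma 1 bounds the number of these points by
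$$q^3/N^++16q^3/N^-\le 17q^2/(2^iK).$$
The sum over $i$ is at most $m/10$. A family with $N\le Kq$ has at most $qk/10\le m/10$ points of degree above $10K$. Hence $|I|\le m/5$.

Call a draw *productive* if its point is fresh and BLUE. Such a point is not irregular, so the draw multiplies $N$ by at most $1-1/(4q)$. As draws are made only while $N>Kq$,
$$\text{there are at most } 4q\ln q \text{ productive draws.}\tag{1}$$

If at least $m/2$ points are BLUE, then at least $m/2-m/5-4q\ln q\ge w/4$ of them stay fresh. Otherwise at least $3m/10$ RED points lie outside $I$. Condition on the relative order of the BLUE points. This fixes $I$ and leaves the positions of the RED points uniformly distributed. So with probability $1-o(1)$, at least $w/4$ RED points outside $I$ are among the last $w$ points of the order. They stay fresh, which proves Claim 1.

*Claim 2. The probability that Stage 1 ends by Rule (4) with more than $q/8$ fresh BLUE points is $o(1)$.*

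Let $b_s$ be the number of fresh BLUE points just before draw $s+1$. None of them has been drawn. Given the past, the number of them among the last $w$ points is hypergeometric with mean $b_sw/(m-s)$. If this mean is at most $q/16$, the number exceeds $q/8$ with probability at most $e^{-q/48}$.

Hence, apart from an event of probability at most $me^{-q/48}$, the event in the claim implies that $b_s/(m-s)>q/(16w)$ for all $s<m-w$. Now $b_s/(m-s)$ is the conditional probability that draw $s+1$ is productive. The probability that all these inequalities hold together with (1) is therefore at most
$$\Pr\big[\mathrm{Bin}\big(m-w,\ q/(16w)\big)\le4q\ln q\big].$$
This is $o(1)$, because the mean is at least $6q\ln q$. Claim 2 follows.

Suppose that Stage 1 leaves at least $w/4$ fresh points and that the event of Claim 2 does not occur. If no line is live, we are done. If at least a fraction $q^{-1/4}$ of the live lines are RED, then Stage 2 stops with probability $1-o(1)$, after $O(q^{3/2})=o(w)$ queries. This includes the case that Stage 1 ended by Rule (4), since then at most $(q/8)(4N/q)=N/2$ live lines contain a BLUE point.

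In the remaining case Stage 1 ended by Rule (1). There are at most $Kq$ live lines, at most $Kq^{3/4}$ of them are RED, and every fresh point is on at most $10K$ live lines. If Stage 3 is reached, designate at its start one BLUE point on each live line that is not RED. The designated points are fresh. Let $S$ be the set of fresh points that are neither designated nor on a RED line. Then $|S|\ge w/4-O(q^{7/4})\ge w/5$.

For $x\in S$, let $D_x$ be the set of points designated for the live lines through $x$. Let $E_x$ be the event that $x$ is marked and no point of $D_x$ is marked. If $E_x$ occurs, then $x$ is never queried, and
$$\Pr[E_x]\ge\gamma(1-10K\gamma)=\gamma/2 .$$
For $x\ne y$, the events $E_x$ and $E_y$ are independent unless $D_x\cap D_y\neq\emptyset$. For each $x$ this happens for at most $(10K)^2k$ points $y$. So the number of events $E_x$ that occur has mean at least $\gamma w/10$ and variance $O(mq)=o(w^2)$. By Chebyshev's inequality it is at least $\gamma w/20$ with probability $1-o(1)$. ∎

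We turn to the matching lower bound. From now on a coloring is identified with its set $B$ of BLUE points. For a set $X$ of points, let $Z(X)$ be the family of lines disjoint from $X$.

The hard colorings arise by alteration (cf. [3]). We take a random set $X$ that misses about $q/8$ lines, and add one point on each missed line except one. The finder is not told which BLUE points were added. We shall compare its behavior on these colorings with its behavior when every missed line receives a point.

Define $\rho$ by $(1-\rho)^q=1/(8q)$, and let $z=\rho/(1-\rho)$. Then $\rho\le\ln(8q)/q$ and $z\ge(\ln q)/q$.

**Definition 2.** *A set $X$ is* admissible *if $|Z(X)|\le q/2$ and every point lies on at most $4\ln q$ lines that meet $X$ in at most one point. A point of $\ell\in Z(X)$ is* private *if it is on no other line of $Z(X)$. We write $n_X(\ell)$ for the number of private points of $\ell$.*

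*An admissible set $X\subseteq B$* represents *$B$ if each $y\in B\setminus X$ is a private point of a line $\ell_y\in Z(X)$ and these lines are distinct. We put*
$$\omega(X,B)=z^{|X|}\prod_{y\in B\setminus X}\frac1{n_X(\ell_y)},\qquad W(B)=\sum_{X\text{ represents }B}\omega(X,B).$$

Supersets of admissible sets are admissible, and $n_X(\ell)\ge q/2$ for admissible $X$. For $i=0,1$, let $W_i$ be the sum of $W(B)$ over all $B$ with $|Z(B)|=i$. Let $\mu_i$ be the distribution that gives each such $B$ the probability $W(B)/W_i$. Thus there is no RED line under $\mu_0$, and exactly one under $\mu_1$.

**Lemma 3.** $W_1\ge qW_0/16>0$.

*Proof.* Fix an admissible $X$. The sum of $\omega(X,B)$ over the sets $B$ represented by $X$ with $Z(B)=\emptyset$ is $z^{|X|}$. Over those with $|Z(B)|=1$ it is $|Z(X)|z^{|X|}$. The whole plane is admissible, so $W_0>0$. If $X$ contains each point independently with probability $\rho$, then
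$$\frac{W_1}{W_0}=\mathbb E\big[\,|Z(X)|\ \big|\ X\text{ admissible}\big]\ \ge\ \sum_\ell\Pr[\ell\in Z(X)\text{ and }X\text{ admissible}].$$

Condition on the event $\ell\in Z(X)$, which has probability $(1-\rho)/(8q)$. The expected number of other lines in $Z(X)$ is $(m-1)/(8q)=k/8$. By Markov's inequality, $|Z(X)|>q/2$ has conditional probability at most $1/4+o(1)$.

Next fix a point $x$. For the lines $\ell'\ne\ell$ through $x$, the sets $\ell'\setminus(\ell\cup\{x\})$ are disjoint and have at least $q-1$ points. Each contains at most one point of $X$ with probability at most
$$(1-\rho)^{q-2}(1+q\rho)\le(1+o(1))\frac{\ln q}{8q}.$$
These events are independent, and the expected number that occur is at most $(\ln q)/7$. So at least $3\ln q$ of them occur with probability at most $(e/21)^{3\ln q}\le q^{-6}$. By a union bound over $x$, the set $X$ is admissible with conditional probability at least $3/4-o(1)$. Therefore $W_1/W_0\ge(3/32-o(1))q\ge q/16$. ∎

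The next lemma says that there is no point, however it is chosen, at which one more BLUE answer would be very unlikely. In percolation theory this property is called insertion tolerance. Put
$$\zeta=e^{-23}\,\frac{\ln q}{q}.$$

**Lemma 4.** *If $|Z(B)|\le1$ and $x\notin B$, then $W(B\cup\{x\})\ge\zeta W(B)$.*

*Proof.* We may assume that $W(B)>0$. Suppose that enlarging an admissible $X$ removes at most one line from $Z(X)$. Then each remaining $n_X(\ell)$ grows by at most 1. Consequently,
$$\text{a product of these numbers over distinct lines grows by a factor of at most }(1+2/q)^{q/2}\le e.\tag{2}$$

Let $X$ represent $B$ and let $y\in B\setminus X$. Since $y$ is private, $Z(X\cup\{y\})=Z(X)\setminus\{\ell_y\}$, and $X\cup\{y\}$ also represents $B$. By (2),
$$\omega(X\cup\{y\},B)\ge\frac{z\,n_X(\ell_y)}{e}\,\omega(X,B)\ge\frac{\ln q}{2e}\,\omega(X,B).\tag{3}$$

Let $Y$ be the set of $y\in B$ such that the line through $x$ and $y$ meets $B$ only in $y$. As $B$ has an admissible subset, $|Y|\le4\ln q$. Replace each representing set $X$ by $X\cup Y$, applying (3) to one point at a time. The set $X$ is determined by $X\cup Y$ and the subset $Y\setminus X$ of $Y$. Hence
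$$W(B)\le\Big(1+\frac{2e}{\ln q}\Big)^{|Y|}\sum_{X\supseteq Y}\omega(X,B)\le e^{8e}\sum_{X\supseteq Y}\omega(X,B),$$
where the sums range over sets representing $B$.

Let $X\supseteq Y$ represent $B$. For $y\in B\setminus X$ we have $\ell_y\cap B=\{y\}$ and $y\notin Y$, so $x\notin\ell_y$. Therefore $X\cup\{x\}$ represents $B\cup\{x\}$. Adding $x$ can remove from $Z(X)$ only the line in $Z(B)$, if there is one. So (2) gives
$$\omega(X\cup\{x\},B\cup\{x\})\ge(z/e)\,\omega(X,B).$$
Summing over $X$ and using $8e+1<23$ proves the lemma. ∎

Pairing $B$ with $B\cup\{x\}$, we obtain a first consequence:
$$\text{under }\mu_0,\text{ given any history, a fresh point is RED with probability at most }(1+\zeta)^{-1}.\tag{4}$$

Now fix $\beta\in(0,1)$ and a deterministic line finder with at most $(1-\beta)m$ queries. Put
$$c=e^{-23}/32,\qquad a=c\beta\ln q,$$
and assume that $a\ge3$. Choose $n$ with $2^{-n}\le\beta<2^{1-n}$. Then $2^n\le\ln q$.

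For $0\le j\le n$, let $u_j=\lfloor m/2^j\rfloor$. By adding queries we may assume that the finder queries exactly $m-u_n$ distinct points on every coloring. Let $F_j$ be the set of fresh points at the moment when $u_j$ of them are left. *Phase $j$*, where $0\le j<n$, leads from $F_j$ to $F_{j+1}$.

The average line has $\kappa_j=ku_j/m$ points in $F_j$. We have $\kappa_j\ge q2^{-j-1}\ge q/(2\ln q)$, and $\ln(1+\zeta)\ge\zeta/2$ gives
$$(1+\zeta)^{\kappa_j/4}\ge\exp(2^{n-j}a).\tag{5}$$

Let $\mathcal A_0$ be the family of all lines. A line $\ell\in\mathcal A_j$ *deviates in phase $j$* if
$$|\ell\cap F_{j+1}|\notin\big[\tfrac34\kappa_{j+1},\ \tfrac54\kappa_{j+1}\big].$$
Let $\mathcal D_j$ be the family of these lines. Let $\mathcal A_{j+1}$ consist of the lines of $\mathcal A_j\setminus\mathcal D_j$ that are live at the end of phase $j$.

To succeed, the finder must make the RED line deviate. The dual of Lemma 1 bounds $|\mathcal D_j|$ only by $O(2^jq)$, which is too weak in the last phases. The following lemma gives $O(q)$ in the last phase. The reason is that BLUE answers destroy any structure among the live lines faster than the finder can build it.

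**Lemma 5.** *Let $J_j=1000\cdot4^{n-j}q$. Under $\mu_0$ we have $\mathbb E|\mathcal D_j|\le3J_j$ for $0\le j<n$.*

*Proof.* For a line $\ell$, define a function on the points by $h_\ell=(m/k)\mathbf 1_\ell-1$. For a nonempty family $\mathcal J$, let $h_{\mathcal J}$ be the average of the $h_\ell$ with $\ell\in\mathcal J$. Put
$$\langle g,g'\rangle_j=\frac1{u_j}\sum_{x\in F_j}g(x)g'(x),\qquad \|g\|_j^2=\langle g,g\rangle_j .$$
Since $F_{j+1}\subseteq F_j$ and $u_j\le3u_{j+1}$,
$$\|g\|_{j+1}^2\le3\|g\|_j^2.\tag{6}$$

Let $\varepsilon_j$ be the maximum of $\|h_{\mathcal J}\|_j^2$ over all $\mathcal J\subseteq\mathcal A_j$ with $|\mathcal J|=J_j$. If there is no such family, let $\varepsilon_j=0$. We shall show that, with probability at least $1-1/m$,
$$\varepsilon_j\le36q/J_j\quad\text{for all }j.\tag{7}$$

This implies the lemma. Indeed, $\langle h_\ell,1\rangle_{j+1}=|\ell\cap F_{j+1}|/\kappa_{j+1}-1$. If $|\mathcal D_j|\ge2J_j$, then some $J_j$ lines deviate in the same direction. Their family $\mathcal J$ has $|\langle h_{\mathcal J},1\rangle_{j+1}|>1/4$, and hence $\|h_{\mathcal J}\|_{j+1}^2>1/16$. But (6) and (7) bound this quantity by $108q/J_j<1/16$. So (7) yields $|\mathcal D_j|<2J_j$, and $\mathbb E|\mathcal D_j|\le2J_j+1$.

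*Step 1: Inner products.* Fix $j<n$ and condition on the history up to the start of phase $j$. This fixes $F_j$ and $\mathcal A_j$. For $\ell,\ell'\in\mathcal A_j$,
$$\langle h_\ell,h_{\ell'}\rangle_j=\frac{m^2}{k^2u_j}\,|\ell\cap\ell'\cap F_j|-\frac{|\ell\cap F_j|}{\kappa_j}-\frac{|\ell'\cap F_j|}{\kappa_j}+1 .$$
The two subtracted fractions lie in $[3/4,5/4]$, and $m^2/(k^2u_j)\le m/u_j\le2^{j+1}\le\ln q$. Thus
$$\|h_\ell\|_j^2\le2q,\qquad|\langle h_\ell,h_{\ell'}\rangle_j|\le\ln q\quad(\ell\ne\ell').$$
For $j=0$ and $\ell\ne\ell'$ the inner product is $m/k^2-1\le0$. So $\varepsilon_0\le2q/J_0$.

Let $G(\ell,\ell')=\langle h_\ell,h_{\ell'}\rangle_j$ for $\ell\ne\ell'$, and let $G(\ell,\ell)=0$. If an argument of $G$ is a family or a sequence of lines, we average over its members. Put
$$r=\lceil\sqrt q\rceil,\qquad s=\lceil(\ln q)^{10}\rceil,\qquad\delta=(\ln q)^{-3}.$$

*Step 2: A fixed family is thinned.* Every line of $\mathcal A_{j+1}$ receives at least $\frac34\kappa_j-\frac54\kappa_{j+1}\ge\kappa_j/8$ queries in phase $j$, all answered RED. Suppose that $r$ given lines all belong to $\mathcal A_{j+1}$. Then at least $r\kappa_j/8-r^2\ge r\kappa_j/9$ points of their union are queried in this phase, and all of them are RED. Apply (4) to the successive queries in the union. By (5), the probability of this event is at most
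$$(1+\zeta)^{-r\kappa_j/9}\le e^{-8r/3}\le10^{-r}.$$

For a fixed nonempty $\mathcal C\subseteq\mathcal A_j$, let $\xi=|\mathcal C\cap\mathcal A_{j+1}|$. Then $\mathbb E\binom\xi r\le(|\mathcal C|/10)^r/r!$. On the other hand, $\xi\ge|\mathcal C|/5+r$ implies $\binom\xi r\ge(|\mathcal C|/5)^r/r!$. So, except with probability $2^{-r}$,
$$|\mathcal C\cap\mathcal A_{j+1}|<|\mathcal C|/5+r.\tag{8}$$

There are too many families $\mathcal C$ for a union bound. We therefore use only families described by a short sample, in the spirit of [2, 11]. For each sequence $\sigma$ of $s$ lines from $\mathcal A_j$, order $\mathcal A_j$ by decreasing value of $G(\ell,\sigma)$, breaking ties in a fixed way. These orders have at most $m^{s+1}$ nonempty initial segments. Call phase $j$ *good* if (8) holds for all of them. All phases are good except with probability at most $nm^{s+1}2^{-r}\le1/m$.

*Step 3: Comparison with a larger family.* Suppose that phase $j$ is good. Let $\mathcal J\subseteq\mathcal A_{j+1}$ have $J_{j+1}$ lines. We claim that for every nonempty $\mathcal K\subseteq\mathcal A_j$ there is a family $\mathcal T\subseteq\mathcal A_j$ of $J_j$ lines such that
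$$G(\mathcal J,\mathcal K)\le G(\mathcal T,\mathcal K)+3\delta.\tag{9}$$

Let $\sigma$ consist of $s$ independent uniform samples from $\mathcal K$. By Hoeffding's inequality, for each $\ell\in\mathcal A_j$ the probability that $|G(\ell,\sigma)-G(\ell,\mathcal K)|>\delta$ is at most $2e^{-(\ln q)^2/2}<1/m$. Fix a $\sigma$ for which this happens for no $\ell$, and consider the order it defines.

Let the $i$-th line of $\mathcal J$ have position $p_i$ in $\mathcal A_j$. By (8), $i<p_i/5+r$, so $p_i\ge4i$ whenever $i\ge5r$. In particular, $\mathcal A_j$ has at least $4J_{j+1}=J_j$ lines. Let $\mathcal T$ consist of the first $J_j$ of them. For $i\ge5r$, the value of $G(\cdot,\sigma)$ at position $p_i$ is at most its average over the positions $4i-3,\dots,4i$. For the other $i$ it exceeds that average by at most $2\ln q$. Hence
$$G(\mathcal J,\sigma)\le G(\mathcal T,\sigma)+\frac{10r\ln q}{J_{j+1}}\le G(\mathcal T,\sigma)+\delta,$$
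and (9) follows.

*Step 4: Induction.* Apply (9) with $\mathcal K=\mathcal J$ to obtain $\mathcal T$, and then with $\mathcal K=\mathcal T$ to obtain $\mathcal T'$. The function $G$ is symmetric, and the diagonal terms omitted from it are nonnegative. So, by the Cauchy–Schwarz inequality,
$$G(\mathcal J,\mathcal J)\le G(\mathcal T',\mathcal T)+6\delta\le\langle h_{\mathcal T'},h_{\mathcal T}\rangle_j+6\delta\le\varepsilon_j+6\delta .$$
Since $J_{j+1}\le1000q(\ln q)^2$, we have $6\delta\le q/J_{j+1}$. Restoring the diagonal gives $\|h_{\mathcal J}\|_j^2\le\varepsilon_j+3q/J_{j+1}$. By (6),
$$\varepsilon_{j+1}\le3\,(\varepsilon_j+3q/J_{j+1}).$$
If $\varepsilon_j\le36q/J_j=9q/J_{j+1}$, then $\varepsilon_{j+1}\le36q/J_{j+1}$. Thus (7) holds whenever all phases are good. ∎

**Theorem 3.** *There are absolute constants $c,C>0$ such that, in every projective plane of order $q$ and for every $\beta\in(0,1)$, every probabilistic line finder with at most $(1-\beta)m$ queries has success probability at most $Cq^{-c\beta}$.*

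*Proof.* By enlarging $C$ we may assume that $q$ is large and that $a=c\beta\ln q\ge3$. By averaging (cf. Yao [18]), it suffices to bound the probability that a deterministic finder succeeds under $\mu_1$. We use the notation introduced above.

Suppose that the finder succeeds on $B$, where $Z(B)=\{\ell\}$. The line $\ell$ is always live and has no point in $F_n$. Hence $\ell\in\mathcal D_j$ for some $j<n$. Let $\mathcal B_j$ be the set of all $B$ that have exactly one RED line and for which this line belongs to $\mathcal D_j$.

For $B\in\mathcal B_j$ we choose a moment at which the deviation of $\ell$ is already certain. If $\ell$ has too many points in $F_{j+1}$, take the end of phase $j$. If it has too few, take the first moment at which fewer than $\frac34\kappa_{j+1}$ of its points are fresh. This moment lies in phase $j$, because $\ell\in\mathcal A_j$. In both cases $\ell$ still has at least $\frac34\kappa_{j+1}-1\ge\kappa_j/4$ fresh points.

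Let $A$ be any nonempty set of these fresh points. The coloring $B\cup A$ has no RED line. The runs on $B$ and on $B\cup A$ agree up to the chosen moment, so $\ell\in\mathcal D_j$ also in the run on $B\cup A$. By Lemma 4 and (5),
$$\sum_{A}W(B\cup A)\ge\big((1+\zeta)^{\kappa_j/4}-1\big)W(B)\ge\big(e^{2^{n-j}a}-1\big)W(B).$$
The pair $(B\cup A,\ell)$ determines $B$ and $A$, because $A=(B\cup A)\cap\ell$. Summing over $B\in\mathcal B_j$ therefore gives
$$\big(e^{2^{n-j}a}-1\big)\,W_1\,\mu_1(\mathcal B_j)\le W_0\,\mathbb E_{\mu_0}|\mathcal D_j|.$$
By Lemmata 3 and 5, the probability of success is at most
$$\sum_{j<n}\mu_1(\mathcal B_j)\le48000\sum_{i\ge1}\frac{4^i}{e^{2^ia}-1}=O(e^{-a})=O(q^{-c\beta}).\qquad∎$$

**Corollary 1.** *Fix $0<p<1$. In every projective plane, the least number of queries of a line finder with success probability at least $p$ is $m-\Theta(m/\log m)$. The same holds for line-certifying QIMs that learn $\mathcal U_m$ with probability $p$.*

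*Proof.* The upper bound is Theorem 2. By Theorem 3, success probability $p$ with $(1-\beta)m$ queries requires $\beta\le\ln(C/p)/(c\ln q)$. ∎

The proofs also cover the problem without a promise, which is the probing problem for the quorum system of the plane.

**Corollary 2.** *In every projective plane, the optimal worst-case expected number of queries of a zero-error randomized algorithm that decides whether a coloring has a RED line is $m-\Theta(m/\log m)$.*

*Proof.* The procedure in the proof of Theorem 2 works on all colorings and never uses more than $m$ queries. This gives the upper bound.

A correct decision tree can accept only after querying a whole RED line, since all fresh points might be BLUE. Cut the tree off after $\lfloor(1-\beta)m\rfloor$ queries. The proof of Theorem 3 shows that, under $\mu_1$, the original tree leaves at least $\beta m$ points fresh with probability at most $Cq^{-c\beta}$. Integrating over $\beta$ bounds the expected number of fresh points by $Cm/(c\ln q)$. Averaging over the trees completes the proof. ∎

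Finally, we give a class for which such bounds hold for all QIMs, including those that run the programs they encounter. The program is stored at an argument that is spelled out by the values on the line. This is an adaptation of the cheat sheets of Aaronson, Ben-David, and Kothari [1].

Let $\langle\cdot\rangle$ be a computable injective coding of finite sequences. If $f$ colors the plane, the *address* of a line $x_0<\dots<x_q$ is
$$m+\langle x_0,f(x_0),\dots,x_q,f(x_q)\rangle .$$
The class $\mathcal V_m$ consists of all $f\in\mathcal R$ such that

(1) $f$ colors the plane,

(2) some line is monochromatic, and

(3) the value of $f$ at the address of each monochromatic line is a program for $f$.

Points of equal color may now have different values.

**Theorem 4.**

(1) *For every projective plane, a nondeterministic QIM learns $\mathcal V_m$ with $q+2$ queries.*

(2) *For $PG(2,q)$, the least number of queries with which a deterministic QIM learns $\mathcal V_m$ is $m+1$.*

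(3) *For every projective plane and every fixed $0<p<1$, the least number of queries with which a probabilistic QIM learns $\mathcal V_m$ with probability $p$ is $m-\Theta(m/\log m)$. This remains true if incorrect outputs are allowed.*

*Proof.* After querying a monochromatic line, a QIM obtains a correct program with one more query. It can reach such a line by guessing, by querying all points, or by Theorem 2. This proves all upper bounds.

Let $M$ be a QIM that, on every $f\in\mathcal V_m$, asks at most $T$ queries and gives a correct output with probability at least $p$. For a large integer $H$ we define a probabilistic line finder. It chooses exponents $s_0,\dots,s_{m-1}$ independently and uniformly from $\{1,\dots,H\}$ and simulates $M$. On a query $x<m$ it asks for the color of $x$ and answers $2^{s_x}$ or $3^{s_x}$ accordingly. On a query $x\ge m$ it answers 0. It stops when $M$ poses its $T$-th query, which is left unanswered, or when $M$ will pose no further query. The latter need not be decidable, since Definition 1 does not require effectiveness. The finder asks at most $T-1$ queries.

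Fix a coloring with a monochromatic line. Given the exponents and a number $t$, let $f_t$ have the simulated values below $m$, the value $t$ at the addresses of the monochromatic lines, and the value 0 elsewhere. The fixed point theorem provides infinitely many $t$ with $\varphi_t=f_t$ (cf. [16]). The corresponding functions are distinct members of $\mathcal V_m$. Choose $t$ uniformly among $H$ such numbers.

The run of $M$ on $f_t$ agrees with the simulation until $M$ asks for the address of a monochromatic line. If it never does so, its output does not depend on $t$ and is correct for at most one $t$. So with probability at least $p-1/H$, such an address occurs among the first $T$ queries of the simulation.

A query $x\ge m$ specifies at most one line together with values on it. If a point of this line is still fresh, its exponent is uniform and independent of the history. The query is then the address of that line with probability at most $1/H$. Consequently, the finder succeeds with probability at least $p-(T+1)/H$.

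Taking $H\ge2(T+1)/p$ and applying Corollary 1 with $p/2$ proves the lower bound in (3). If $M$ is deterministic, then $p=1$, and we take $H>(T+1)2^m$. By a union bound over the colorings, one choice of exponents makes the finder succeed on all colorings with a monochromatic line. Theorem 1 then gives $T-1\ge m$. ∎

## 4. Conclusions

We have determined how much randomization and adaptivity can add to the classical learners of Freivalds and Zeugmann. Their learner with success probability $1-o(1)$ leaves one point unread. A line-certifying learner with success probability $1-o(1)$ can leave $\Omega(m/\log m)$ points unread, and no fixed positive success probability allows more than $O(m/\log m)$. For the classes $\mathcal V_m$ the same holds for arbitrary probabilistic QIMs, although $q+2$ nondeterministic queries suffice. Ultrametric QIMs were not considered here.

We made no attempt to optimize the constants, and the best exponent in Theorem 3 remains open. We also do not know whether Theorem 1 holds in every non-Desarguesian plane, or whether Corollary 2 extends to algorithms with two-sided error.
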